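\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathbb{S}^n}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Gauss--Bonnet Version of the Newton Method for Finding a Singularity of a Nonsmooth Vector Field from Almost Every Starting Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the global convergence of the Newton method for nonsmooth vector fields. Globalizations based on a merit function may stall at points that are not singularities. On every compact connected Riemannian manifold with nonzero Euler characteristic, we correct the Newton direction by curvature terms so that its divergence equals one, whatever the vector field. With a restart rule, the resulting iteration drives the field to zero from almost every starting point. This holds for a class that includes all semialgebraic Lipschitz fields, with no nondegeneracy assumption, and the superlinear local rate is preserved. The topological hypothesis cannot be removed. Finally, we prove average-case bounds, polynomial in the dimension, for a family of problems on even-dimensional spheres that includes Gaussian absolute value vector fields.
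\end{abstract}

\section{Introduction}

We study the problem of finding a singularity, that is, a zero, of a locally Lipschitz continuous vector field $X$ on a Riemannian manifold $\M$. The local theory of the Newton method for this problem is due to de Oliveira and Ferreira \cite{OF}. De Oliveira and Oliveira \cite{OO} globalized the method by a nonmonotone line search on $\varphi=\|X\|^2/2$, assumed to be continuously differentiable. For smooth fields, damped methods were analyzed in \cite{BFFY,BFF}; see also \cite{WS} for sections of vector bundles.

The global theorems in \cite{OO,BFFY,BFF} conclude that an accumulation point is a singularity \emph{provided that the derivative is nonsingular there}. Without this proviso one obtains at best a stationary point of $\varphi$. On a compact manifold the proviso cannot hold everywhere, since it fails where $\varphi$ is maximal. The difficulty is real. On the unit sphere let $Y(p)=a-\langle a,p\rangle p$ with $\|a\|=1$, and let $X=Y/\theta(\|Y\|)$, where $\theta$ is smooth, positive, constant near $0$, and $\theta(t)=t$ for $t\ge\delta$. This smooth field has two singularities, both nondegenerate. Yet outside two arbitrarily small caps $\varphi$ is constant, the Newton equation has no solution, and these methods stop at the starting point.

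In Euclidean space, Branin \cite{Br} and Smale \cite{Sm} gave up descent and reversed the Newton direction according to the sign of the Jacobian determinant. For smooth maps, under conditions at the boundary or at infinity, the resulting flow finds a zero from almost every boundary point \cite{Sm}, or almost every point of large residual \cite{HS}. It can fail from other points \cite{Bre}. Homotopy methods \cite{CMY} and random search succeed with probability one, but they do not iterate a map of $\M$ into itself.

Our goal is a Newton iteration on $\M$ that finds a singularity rather than a stationary point. Let $\M$ be compact and connected, with Euler characteristic $\chi(\M)\neq0$. We construct a direction $G(p,X(p),V)$ from the data used in \cite{OO}: the value of the field and one element $V$ of its Clarke derivative. We prove the following.
\begin{itemize}
\item For a large class of Lipschitz fields, the iteration $p_{k+1}=\exp_{p_k}(hG(p_k,X(p_k),V_k))$ reaches any prescribed residual, for all choices of $V_k$, except from a set of starting points whose volume tends to zero with $h$. If $\nabla X$ is Lipschitz, this set is null for all small $h$ (Theorem~\ref{th:vol}).
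\item With a parameter-free restart rule, for almost every starting point, every accumulation point is a singularity. At a regular semismooth singularity the method becomes the Newton method (Theorems~\ref{th:rate} and~\ref{th:main}).
\item On even-dimensional spheres, take a Gaussian linear field plus an arbitrary field with bounded $C^1$ norm and polynomially bounded $C^3$ norm. With high probability, quadratic convergence begins after polynomially many iterations in the dimension (Theorem~\ref{th:poly}). This applies to Gaussian instances of the absolute value problem of \cite{OO} (Corollary~\ref{co:avvf}).
\end{itemize}
For comparison, finding an approximate singularity on an even-dimensional sphere is PPAD-complete in the worst case \cite{GH}, while average polynomial bounds are known for the complex linear eigenvector problem \cite{ABS}.

Several ingredients are classical. The field $W$ of Definition~\ref{de:G} is dual to Chern's transgression form \cite{Ch}, written with Gaussian weights as in \cite{MQ,Ni}. That positive divergence forces almost every trajectory of a flow to converge is the idea of Rantzer's criterion \cite{Ra}. It also underlies the transport of area to the zeros of analytic functions in \cite{NSV}. Lemma~\ref{le:exp} combines the anisotropic use of Alberti's theorem from \cite{Am} with maximal function estimates as in \cite{CD}; for volume bounds for a regularized Euler scheme see \cite{Co}. To our knowledge, the use of Chern's form as a search direction and the resulting theorems are new.

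Section~\ref{sec:not} fixes notation. Section~\ref{sec:pre} recalls the local theory, constructs the direction and shows that it expands volume. Section~\ref{sec:glob} contains the method and its global analysis, Section~\ref{sec:sph} the complexity bounds, and Section~\ref{sec:con} some final remarks.

\section{Notations and Definitions}\label{sec:not}

Throughout, \emph{$\M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge1$, with $\chi(\M)\ne0$}. Thus $n$ is even. Examples are the even-dimensional spheres, the complex Grassmannians, and all closed surfaces except the torus and the Klein bottle. We write $d$, $\exp$ and $\nabla$ for the distance, the exponential map and the Levi--Civita connection, and $B_r(p)$ for an open ball. The Riemannian measure is $dp$, its total mass is $|\M|$, and $\vol=dp/|\M|$. Norms of multilinear maps are operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The adjugate $\adj V$ is the polynomial in the entries of $V$ that equals $(\det V)V^{-1}$ when $V$ is invertible.

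We fix an isometric embedding $\M\subset\R^N$, which exists by Nash's theorem. Let $\Pi_p$ be the orthogonal projection onto $T_p\M$, and let $N_p\M$ be the normal space. For $\nu\in N_p\M$, the shape operator is $S_p(\nu)u=\Pi_pD\tilde\nu(p)u$, where $\tilde\nu$ is any normal field extending $\nu$. It is linear in $\nu$. On a Euclidean space of dimension $m$ we put $\gamma(y)=(2\pi)^{-m/2}e^{-\|y\|^2/2}$, and $\E_\nu$ denotes the mean with respect to this density on $N_p\M$. The Gauss--Bonnet--Chern theorem, in its extrinsic form, says that
\begin{equation}\label{eq:GBC}
\int_\M \mathfrak e(p)\,dp=\chi(\M),\qquad \mathfrak e(p):=(2\pi)^{-n/2}\,\E_\nu\det S_p(\nu).
\end{equation}
Indeed, by the area formula for $(p,\nu)\mapsto\nu$, the integral is the Gaussian mean over $a\in\R^N$ of the signed number of critical points of $\langle a,\cdot\rangle$ on $\M$. The function $\mathfrak e$ is the normalized Pfaffian of the curvature; see \cite{Ch,Ni}.

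\begin{definition}
Let $X$ be a locally Lipschitz continuous vector field. Its \emph{Clarke generalized covariant derivative} $\partial X(p)$ is the convex hull of all limits of $\nabla X(p_k)$, transported to $p$, along sequences $p_k\to p$ of points of differentiability. The field is \emph{regular} at $p$ if every $V\in\partial X(p)$ is invertible.
\end{definition}

By \cite{OF}, $\nabla X$ exists almost everywhere, and $\partial X$ is locally bounded, with nonempty values and closed graph. In coordinates, a field $Y$ of locally bounded variation ($BV_{loc}$) has distributional derivative $DY=Y'\,dx+D^sY$, with $D^sY$ singular. We use two facts from \cite[Theorems 3.83 and 3.94]{AFP}. First, $Y'$ is almost everywhere the approximate differential of $Y$. Second, by Alberti's theorem, the density of $D^sY$ with respect to $|D^sY|$ has rank one $|D^sY|$-almost everywhere.

\section{Preliminary Results}\label{sec:pre}

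From now on $X$ is locally Lipschitz continuous, and we consider the problem
\[
\text{find}\quad p\in\M\quad\text{such that}\quad X(p)=0 .
\]
A \emph{Newton step} maps $p$ to $p^+=\exp_p(-V^{-1}X(p))$, with $V\in\partial X(p)$ invertible. We use two assumptions. The first concerns a singularity $p_*$ and is needed only for rates of convergence.
\begin{itemize}
\item[\bf A1.] $X$ is regular at $p_*$, and $\sup_{V\in\partial X(p)}\|X(p)+V\exp_p^{-1}p_*\|=o(d(p,p_*))$ as $p\to p_*$. We say that {\bf A1} holds \emph{with order} $\mu\in(0,1]$ if this supremum is $O(d(p,p_*)^{1+\mu})$.
\item[\bf A2.] In charts, $\nabla X$ is of class $BV_{loc}$, and $\partial X(p)=\{\nabla X(p)\}$ for almost every $p$.
\end{itemize}

\begin{remark}
Semismooth fields satisfy {\bf A1} at regular singularities \cite{OF}. Assumption {\bf A2} holds if the components of $X$ in charts are locally differences of convex functions. Indeed, the gradient of a convex function is $BV_{loc}$, and its subdifferential is almost everywhere a singleton. This covers all fields built from $C^{1,1}$ functions by sums, products, maxima and absolute values.

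It also holds for Lipschitz semialgebraic fields on a semialgebraic submanifold. In a projection chart such a field is $C^1$ outside a closed null set. Its partial derivatives are bounded and have a uniformly bounded number of intervals of monotonicity on coordinate lines, so they are $BV_{loc}$.
\end{remark}

The following lemma is essentially the local theorem of \cite{OF}.

\begin{lemma}\label{le:loc}
Let {\bf A1} hold at a singularity $p_*$. There is a ball $B$ centered at $p_*$, containing no other singularity, such that every Newton step from $p\in B$ is defined and satisfies $d(p^+,p_*)\le d(p,p_*)/2$ and $\|X(p^+)\|\le\|X(p)\|/2$. Moreover, $d(p^+,p_*)=o(d(p,p_*))$, and $d(p^+,p_*)=O(d(p,p_*)^{1+\mu})$ if {\bf A1} holds with order $\mu$.
\end{lemma}
\begin{proof}
Since $\partial X$ is locally bounded with closed graph, its elements near $p_*$ have uniformly bounded inverses. Hence $\|V^{-1}X(p)+\exp_p^{-1}p_*\|$ is at most a constant times the supremum in {\bf A1}. The same holds for $d(p^+,p_*)$, because $\exp$ is locally Lipschitz. Finally, by {\bf A1}, the ratio $\|X(p)\|/d(p,p_*)$ lies between two positive constants near $p_*$.
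\end{proof}

We now introduce the search direction. By \eqref{eq:GBC} there is a smooth function $\phi$ with
\[
\dv\grad\phi=\mathfrak e-\chi(\M)/|\M| .
\]
It depends only on $\M$, and we may take $\phi=0$ when $\M$ is homogeneous.

\begin{definition}\label{de:G}
For $p\in\M$, $x\in T_p\M\setminus\{0\}$ and a linear operator $V$ on $T_p\M$, set
\begin{align*}
W(p,x,V)&:=\int_0^\infty\gamma(tx)\,\E_\nu\big[\adj\big(tV+S_p(\nu)\big)\big]x\,dt,\\
G(p,x,V)&:=-\frac{|\M|}{\chi(\M)}\big(W(p,x,V)+\grad\phi(p)\big).
\end{align*}
We call $G$ the \emph{Gauss--Bonnet direction}. We denote by $W_X$ and $G_X$ the values of $W$ and $G$ at $(p,X(p),\nabla X(p))$. They are defined almost everywhere on $\Omega_X:=\{p:X(p)\ne0\}$.
\end{definition}

Only Gaussian moments occur here, so $G$ is explicit, smooth, and polynomial in $V$. Its part of top degree in $V$ is a constant multiple of $\adj(V)x/\|x\|^n$, which is parallel to the Newton direction. On the unit sphere $\Sn$ we have $S_p(\lambda p)=\lambda I$. Replacing $\lambda$ by $t\lambda$ and integrating in $t$ gives
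\begin{equation}\label{eq:Gsph}
G(p,x,V)=-\frac12\int_\R\frac{\adj(V+\lambda I)\,x}{(\|x\|^2+\lambda^2)^{(n+1)/2}}\,d\lambda .
\end{equation}

The next identity is Chern's. We include a proof, which fixes the normalization and covers Lipschitz fields and nonorientable manifolds.

\begin{lemma}\label{le:div}
In the sense of distributions on $\Omega_X$, we have $\dv W_X=-\mathfrak e$ and $\dv G_X=1$.
\end{lemma}
\begin{proof}
It suffices to prove that $\int\langle\grad\psi,W_X\rangle\,dp=\int\psi\,\mathfrak e\,dp$ for smooth $\psi$ with compact support in $\Omega_X$. By mollification, $X$ is a uniform limit of smooth fields whose covariant derivatives are uniformly bounded and converge almost everywhere to $\nabla X$. So we may assume that $X$ is smooth.

On the total space $\mathcal N$ of the normal bundle, define $\Phi_t(p,\nu)=tX(p)+\nu\in\R^N$. The normal connection identifies $T_{(p,\nu)}\mathcal N$ with $T_p\M\oplus N_p\M=\R^N$. This gives $\mathcal N$ a volume form $\Xi$, whose measure is $d\nu\,dp$. In this splitting,
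\[
D\Phi_t=\begin{pmatrix}B_t&0\\ *&I\end{pmatrix},\qquad B_t=t\nabla X(p)+S_p(\nu),\qquad \partial_t\Phi_t=\begin{pmatrix}X(p)\\0\end{pmatrix}.
\]
The form $\alpha=\gamma(y)\,dy_1\wedge\dots\wedge dy_N$ is closed, so Cartan's formula yields
\[
\partial_t\Phi_t^*\alpha=d(\iota_{Z_t}\Xi),\qquad Z_t=\gamma(\Phi_t)\adj(D\Phi_t)\,\partial_t\Phi_t .
\]
Here $\Phi_t^*\alpha=\gamma(tX)\gamma(\nu)(\det B_t)\,\Xi$, and the first component of $Z_t$ is $\gamma(tX)\gamma(\nu)\adj(B_t)X$. We multiply by $\psi(p)$ and integrate by parts, as the Gaussian decay in $\nu$ permits:
\[
\frac{d}{dt}\int_\M\psi\,\gamma(tX)\,\E_\nu\det B_t\,dp=-\int_\M\big\langle\grad\psi,\ \gamma(tX)\,\E_\nu[\adj B_t]X\big\rangle\,dp .
\]
The integral on the left equals $\int\psi\,\mathfrak e\,dp$ at $t=0$. It tends to $0$ as $t\to\infty$, since $\|X\|$ is bounded away from zero on the support of $\psi$. Integrating over $t\in(0,\infty)$ finishes the proof.
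\end{proof}

For nonsmooth $X$ the field $G_X$ is discontinuous, and a step along it need not be injective, however short. The next lemma shows that the volume lost in this way is negligible compared with the volume gained.

\begin{lemma}\label{le:exp}
Let $\Omega\subset\M$ be open and $K\subset\Omega$ compact. Let $Y$ be a locally bounded $BV_{loc}$ vector field on $\Omega$ whose distributional divergence is a locally bounded function with values at least $1$. Put $T_h(p)=\exp_p(hY(p))$. There is a function $\omega\ge0$, with $\omega(h)\to0$ as $h\downarrow0$, such that
\[
(1+h/2)\vol(E)\le\vol(F)+h\,\omega(h)
\]
whenever $E\subset K$ and $F\subset\M$ are Borel sets and $T_h(p)\in F$ for almost every $p\in E$. If $Y$ is locally Lipschitz, we may take $\omega(h)=0$ for all small $h$.
\end{lemma}
\begin{proof}
Call a chart \emph{unimodular} if it carries $\vol$ to Lebesgue measure. Such charts exist near every point: replace the first coordinate by the integral of the volume density along it. In them, $\dv$ is the Euclidean divergence. Fix $\eta>0$.

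\emph{Choice of charts.} We claim that $K$ is covered by finitely many unimodular charts with domains $\Omega_i\Subset\Omega$, in which the expressions $Y_i$ of $Y$ satisfy
\begin{equation}\label{eq:small}
\sum_i|D^sY_i|(\Omega_i)\le\eta .
\end{equation}
To prove this we may assume that $K$ lies in one unimodular chart. Write $D^sY=B\,|D^sY|$ there, with $\|B\|_F=1$. For $|D^sY|$-almost every $x$, the matrix $B(x)$ has rank one, and it has trace zero because the divergence has no singular part. Thus $B(x)=ab^T$ with $a\perp b$. Conjugation by the element of $SL(n)$ that multiplies $a$ by $t$ and $b$ by $1/t$, and fixes their orthogonal complement, turns $B(x)$ into $t^2B(x)$.

Let $(L_i)_{i\ge1}$ be dense in $SL(n)$, let $L_0=I$, and let $\eta'>0$. By the above, $K$ has a finite Borel partition $K_0,\dots,K_m$ such that $|D^sY|(K_0)<\eta'$ and $\|L_iBL_i^{-1}\|_F<\eta'$ on $K_i$ for $i\ge1$. In the unimodular coordinates $L_ix$, the total variation of the singular part is the image of $\|L_iBL_i^{-1}\|_F|D^sY|$. Hence $\sum_i|D^sY_i|(K_i)\le\eta'(1+|D^sY|(K))$. Taking $\eta'$ small and enlarging each $K_i$ to an open set by outer regularity gives \eqref{eq:small}.

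\emph{Injectivity.} Choose open sets $\Omega_i'\Subset\Omega_i$ that still cover $K$, and $r>0$ such that the coordinate balls of radius $2r$ centered in $\Omega_i'$ lie in $\Omega_i$. For $x\in\Omega_i'$ let
\[
\mathcal M_i(x)=\sup_{0<t\le r}\frac{|DY_i|(B_t(x))}{\vol(B_t(x))},
\]
the balls being coordinate balls. We use two standard estimates, with a constant $c_n\ge1$ depending only on $n$; see \cite[proof of Theorem 5.34]{AFP} and \cite[Appendix A]{CD}. For $x,y\in\Omega_i'$ outside a null set with $\|x-y\|\le r$, and for $t>0$,
\begin{gather*}
\|Y_i(x)-Y_i(y)\|\le c_n\|x-y\|\big(\mathcal M_i(x)+\mathcal M_i(y)\big),\\
\vol\{\mathcal M_i>t\}\le\frac{c_n}{t}\Big(|D^sY_i|(\Omega_i)+\int_{\Omega_i\cap\{\|Y_i'\|_F>t/2\}}\|Y_i'\|_F\,dx\Big).
\end{gather*}
Let $Z_h$ be the union of these null sets and of the sets $\{\mathcal M_i>1/(8c_nh)\}$. By \eqref{eq:small},
\begin{equation}\label{eq:Z}
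\vol(Z_h)\le8c_n^2\eta h+o(h).
\end{equation}
On $\Omega_i'$ and for small $h$, we have $T_h(x)=x+hY_i(x)+Q_i(x,hY_i(x))$, where $Q_i(x,v)$ is smooth and vanishes to second order at $v=0$. For $x,y\in\Omega_i'\setminus Z_h$ with $\|x-y\|\le r$, it follows that
\[
\|(T_h(x)-x)-(T_h(y)-y)\|\le\big(\tfrac14+O(h)\big)\|x-y\| .
\]
Two points of $K$ with the same image are at distance $O(h)$. For small $h$ they therefore lie in a common $\Omega_i'$, at coordinate distance at most $r$. So $T_h$ is injective and locally Lipschitz on $K\setminus Z_h$.

\emph{The Jacobian.} Almost everywhere on $\Omega_i'\setminus Z_h$ we have $h\|Y_i'\|\le h\mathcal M_i\le1$ and $\operatorname{tr}Y_i'\ge1$. The approximate differential of $T_h$ there is $I+hY_i'+O(h^2(1+\|Y_i'\|))$. Its determinant is at least
\[
1+h-C\big(h^2+\min\{h\|Y_i'\|,\,h^2\|Y_i'\|^2\}\big),
\]
with $C$ independent of $h$. By dominated convergence, the error term has integral $o(h)$. The area formula on $E\setminus Z_h$ and \eqref{eq:Z} now give
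\[
(1+h)\vol(E)\le\vol(F)+8c_n^2\eta h+o(h),
\]
uniformly in $E$ and $F$. As $\eta$ is arbitrary, the first assertion follows. If $Y$ is locally Lipschitz and $h$ is small, then $Z_h$ is null and the determinant is at least $1+h/2$, which gives the second.
\end{proof}

\section{The Gauss--Bonnet Version of the Newton Method}\label{sec:glob}

The method follows $G$ while the residual is large and takes Newton steps once it is small. It has no line search and no memory.

\medskip\hrule
\begin{algorithm}\label{al:1}{\bf Gauss--Bonnet--Newton method}
\begin{description}
\item[Step 0.] Choose $\epsilon>0$, $h>0$ and $p_0\in\M$, and put $k=0$.
\item[Step 1.] {\bf Stop} if $X(p_k)=0$. Otherwise select any $V_k\in\partial X(p_k)$.
\item[Step 2.] If $\|X(p_k)\|<\epsilon$ and $V_k$ is invertible, put $v_k=-V_k^{-1}X(p_k)$. Otherwise put
\begin{equation}\label{eq:step}
v_k=h\,G(p_k,X(p_k),V_k).
\end{equation}
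\item[Step 3.] Put $p_{k+1}=\exp_{p_k}v_k$, increase $k$ by one, and return to {\bf Step 1}.
\end{description}
\end{algorithm}
\hrule\medskip

Suitable values of $\epsilon$ and $h$ depend on $X$. The next scheme finds them by restarting.

\medskip\hrule
\begin{algorithm}\label{al:2}{\bf Parameter-free version}
\begin{description}
\item[Step 0.] Choose $p_0\in\M$, and put $j=0$ and $h=1$.
\item[Step 1.] Run Algorithm~\ref{al:1} from $p_0$ with $\epsilon=2^{-j}$, for at most $h^{-2}$ iterations. Let $q_j$ be the first iterate with $\|X(q_j)\|<\epsilon$. If there is none, halve $h$ and repeat {\bf Step 1}.
\item[Step 2.] Starting at $q_j$, accept Newton steps for as long as they are defined and each at least halves $\|X\|$. {\bf Stop} if the current point is a singularity.
\item[Step 3.] Increase $j$ by one and return to {\bf Step 1}.
\end{description}
\end{algorithm}
\hrule\medskip

The \emph{output sequence} $\{z_k\}$ of Algorithm~\ref{al:2} lists the points $q_j$ and the accepted Newton iterates in the order in which they are computed.

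\subsection{Global Convergence Analysis}

Let $E_k(\epsilon,h)$ be the set of starting points from which \emph{some} run of Algorithm~\ref{al:1} has $\|X(p_i)\|\ge\epsilon$ for $i=0,\dots,k$. Let $E_\infty(\epsilon,h)$ be the intersection of this decreasing sequence of sets. Our first theorem assumes nothing about the singularities of $X$ or the invertibility of $V_k$.

\begin{theorem}\label{th:vol}
Let $X$ satisfy {\bf A2} and let $\epsilon>0$. The sets $E_k(\epsilon,h)$ are compact, and there is a function $\omega\ge0$, with $\omega(h)\to0$ as $h\downarrow0$, such that
\[
\vol E_k(\epsilon,h)\le(1+h/2)^{-k}+2\omega(h),\qquad k=0,1,\dots.
\]
If $\nabla X$ is Lipschitz continuous, then $\omega(h)=0$ for all small $h$.
\end{theorem}
\begin{proof}
We have $E_0=K:=\{\|X\|\ge\epsilon\}$ and
\[
E_{k+1}=\big\{p\in K:\ \exp_p(hG(p,X(p),V))\in E_k\text{ for some }V\in\partial X(p)\big\}.
\]
The graph of $\partial X$ over $K$ is compact, so each $E_k$ is compact by induction.

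In charts on $\Omega_X$, the field $G_X$ is a polynomial in the entries of $\nabla X$ with locally Lipschitz coefficients. Locally bounded $BV_{loc}$ functions form an algebra, so $G_X$ is locally bounded and $BV_{loc}$. It is locally Lipschitz if $\nabla X$ is. By Lemma~\ref{le:div}, we may apply Lemma~\ref{le:exp} to $Y=G_X$. Since $\partial X=\{\nabla X\}$ almost everywhere, $T_h$ maps almost every point of $E_{k+1}$ into $E_k$. Therefore
\[
(1+h/2)\vol(E_{k+1})\le\vol(E_k)+h\,\omega(h),
\]
and the estimate follows by induction from $\vol(E_0)\le1$.
\end{proof}

When the singularities are well behaved, Algorithm~\ref{al:1} needs no restarts.

\begin{theorem}\label{th:rate}
Let $X$ satisfy {\bf A2}, and let {\bf A1} hold at each singularity. For every sufficiently small $\epsilon>0$, the following hold.
\begin{itemize}
\item[(i)] Every run of Algorithm~\ref{al:1} from $p_0\notin E_\infty(\epsilon,h)$ either stops at a singularity, or eventually consists of Newton steps and converges superlinearly to a singularity. The order is $1+\mu$ if {\bf A1} holds there with order $\mu$.
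\item[(ii)] $\vol E_\infty(\epsilon,h)\to0$ as $h\downarrow0$. If $\nabla X$ is Lipschitz continuous and $h$ is small, then (i) applies to an open set of starting points of full measure.
\end{itemize}
\end{theorem}
\begin{proof}
By compactness, for small $\epsilon$ the set $\{\|X\|<\epsilon\}$ lies in the union of the balls given by Lemma~\ref{le:loc}. A run from $p_0\notin E_\infty$ enters this set. By that lemma, it stays there and takes only Newton steps, with the stated rates. Item (ii) follows from Theorem~\ref{th:vol} by letting $k\to\infty$.
\end{proof}

We can now prove the main global result.

\begin{theorem}\label{th:main}
Let $X$ satisfy {\bf A2}. For almost every $p_0\in\M$, and for all choices of elements of $\partial X$, Algorithm~\ref{al:2} either stops at a singularity or produces an infinite output sequence with $\|X(z_k)\|\to0$. In the latter case $\{z_k\}$ has accumulation points, and all of them are singularities. If {\bf A1} holds at one of them, $p_*$, then eventually only Newton steps are taken and $z_k\to p_*$ superlinearly. The order is $1+\mu$ if {\bf A1} holds with order $\mu$.
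\end{theorem}
\begin{proof}
If Step 1 is repeated forever for some $j$, then $p_0$ belongs to
\[
\bigcup_{j\ge0}\ \bigcup_{i_0\ge0}\ \bigcap_{i\ge i_0}E_{4^i}(2^{-j},2^{-i}).
\]
For fixed $j$, Theorem~\ref{th:vol} gives $\vol E_{4^i}(2^{-j},2^{-i})\to0$ as $i\to\infty$. So this set is null.

Take $p_0$ outside it, and suppose that the algorithm does not stop. Every point output at stage $j$ has residual less than $2^{-j}$. Either $j\to\infty$, or some execution of Step 2 halves the residual forever. In both cases $\|X(z_k)\|\to0$, and the assertion on accumulation points follows from compactness and continuity. If {\bf A1} holds at an accumulation point, then some $z_k$ lies in the ball of Lemma~\ref{le:loc}. From then on every Newton step is accepted, and that lemma gives the convergence and its rate.
\end{proof}

\begin{remark}
The hypothesis $\chi(\M)\neq0$ is necessary. By Hopf's theorem, a compact connected manifold with $\chi(\M)=0$ carries a smooth field without singularities, and for that field no method satisfies the conclusion of Theorem~\ref{th:main}.
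\end{remark}

\begin{remark}
Assumption {\bf A2} can be dropped if smoothing is allowed. In Step 1, run Algorithm~\ref{al:1} and its residual test on a fixed smooth field $X_j$ with $\sup\|X_j-X\|\le2^{-j}$, and keep $X$ in Step 2. Then $\|X(q_j)\|<2^{1-j}$. The same proof, with Theorem~\ref{th:vol} applied to each $X_j$, gives Theorem~\ref{th:main} for \emph{every} locally Lipschitz continuous field.
\end{remark}

On a surface with nonvanishing curvature, the Newton direction itself suffices. Only the length and the sign of the step have to change.

\begin{corollary}
Let $n=2$, suppose that the Gaussian curvature $\mathcal K$ never vanishes, and let $\mathcal K_0$ be its value of least modulus. Theorems~\ref{th:vol}--\ref{th:main} remain true if \eqref{eq:step} is replaced by
\[
v_k=-\frac{h\,\adj(V_k)X(p_k)}{\mathcal K_0\|X(p_k)\|^2}.
\]
\end{corollary}
\begin{proof}
For $n=2$ the adjugate is linear and $\E_\nu S_p(\nu)=0$, so $W=\adj(V)x/(2\pi\|x\|^2)$. Also $\mathfrak e=\mathcal K/(2\pi)$. By Lemma~\ref{le:div}, the new direction field has divergence $\mathcal K/\mathcal K_0\ge1$. Thus Lemma~\ref{le:exp} applies and the proofs are unchanged.
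\end{proof}

\section{Complexity on the Sphere}\label{sec:sph}

Almost sure convergence alone does not show that a method is better than exhaustive search. In this section we prove polynomial bounds on $\M=\Sn\subset\R^{n+1}$, with $n$ even. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

For a $C^3$ field $X$ and $\lambda\in\R$, define on $\Omega_X$
\begin{gather*}
B_\lambda=\nabla X+\lambda I,\qquad H_\lambda=B_\lambda^TB_\lambda+\tfrac1nI,\qquad r_\lambda=(\|X\|^2+\lambda^2)^{1/2},\\
\rho=\Big(1+\int_\R\frac{\det H_\lambda}{r_\lambda^{2n+2}}\,d\lambda\Big)^{1/2}.
\end{gather*}
The \emph{normalized method} is Algorithm~\ref{al:1} with \eqref{eq:step} replaced by $v_k=hG_X(p_k)/\rho(p_k)$. In this section the sets $E_k$ refer to it, and $K=\{\|X\|\ge\epsilon\}$.

The numerators in $\rho$ and in \eqref{eq:Gsph} are polynomials in $\lambda$. Each integral $\int\lambda^jr_\lambda^{-m}d\lambda$ that occurs is either zero or a Beta constant times a power of $\|X\|$. In exact arithmetic, an iteration therefore costs one evaluation of $X$ and $\nabla X$, $O(n^4)$ arithmetic operations, and a few elementary functions.

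We begin with a deterministic estimate.

\begin{lemma}\label{le:det}
Let $0<\epsilon\le1\le\Lambda$ and $\Theta=n\Lambda/\epsilon$, and suppose that
\begin{equation}\label{eq:C3}
\|\nabla^jX\|\le\Lambda\quad\text{on }\Sn,\qquad j=0,1,2,3 .
\end{equation}
If $h\le\Theta^{-C}$, then for all $k\ge1$,
\[
\vol(E_k)\le\Big(\frac1{kh}+\Theta^Ch\Big)\int_K\rho\,d\vol .
\]
\end{lemma}
\begin{proof}
Write $a\lesssim b$ for $a\le\Theta^Cb$, and work on $\{\|X\|\ge\epsilon/2\}$, where $1\lesssim r_\lambda$. The eigenvalues of $H_\lambda$ lie between $1/n+(|\lambda|-\Lambda)_+^2$ and $1+(|\lambda|+\Lambda)^2$, hence between $\Theta^{-C}r_\lambda^2$ and $\Theta^Cr_\lambda^2$. The first two covariant derivatives of $H_\lambda$ and of $r_\lambda^2$ have norm $\lesssim r_\lambda^2$. So those of $\log\det H_\lambda$ and $\log r_\lambda$ have norm $\lesssim1$, uniformly in $\lambda$. Differentiating $\rho^2$ under the integral sign, we obtain
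\begin{equation}\label{eq:logrho}
\|\nabla\log\rho\|+\|\nabla^2\log\rho\|\lesssim1 .
\end{equation}

In singular bases of $B_\lambda$, each entry of $\adj B_\lambda$, and each of its partial derivatives with respect to the entries of $B_\lambda$, is either zero or, up to sign, a product of $n-1$ or $n-2$ singular values. Each singular value is at most the square root of the corresponding eigenvalue of $H_\lambda$. Hence $\|\adj B_\lambda\|+\|\nabla\adj B_\lambda\|\lesssim(\det H_\lambda)^{1/2}/r_\lambda$. By \eqref{eq:Gsph} and the Cauchy--Schwarz inequality,
\[
\|G_X\|+\|\nabla G_X\|\lesssim\int_\R\frac{(\det H_\lambda)^{1/2}}{r_\lambda^{n+2}}\,d\lambda\le\rho\Big(\int_\R\frac{d\lambda}{r_\lambda^2}\Big)^{1/2}\lesssim\rho .
\]
Thus $U=G_X/\rho$ satisfies $\|U\|+\|\nabla U\|\lesssim1$.

Let $T(p)=\exp_p(hU(p))$. By the formula $\exp_pv=\cos(\|v\|)p+\sin(\|v\|)v/\|v\|$, the map $T(p)-p-hU(p)$ and its differential have norm $\lesssim h^2$. Two points of $K$ with the same image are at distance $\lesssim h$. For $h\le\Theta^{-C}$, the geodesic between them lies in $\{\|X\|\ge\epsilon/2\}$, and $T-\mathrm{id}$ is $\frac12$-Lipschitz along it. Hence $T$ is injective on $K$.

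Moreover, $DT^TDT$ differs from $I+h(\nabla U+\nabla U^T)$ by an operator of norm $\lesssim h^2$. So the Jacobian $J$ of $T$ satisfies $|J-1-h\dv U|\lesssim h^2$. Together with \eqref{eq:logrho} and Lemma~\ref{le:div}, this gives on $K$
\[
(\rho\circ T)J\ge\rho+h\dv(\rho U)-\Theta^Ch^2\rho=\rho+h-\Theta^Ch^2\rho .
\]
Put $m(E)=\int_E\rho\,d\vol$. Since $T(E_{i+1})\subset E_i$, a change of variables yields
\[
m(E_i)\ge m(E_{i+1})+h\vol(E_{i+1})-\Theta^Ch^2m(K).
\]
Sum over $i=0,\dots,k-1$ and use that the sets $E_i$ decrease.
\end{proof}

We now consider the random field
\begin{equation}\label{eq:model}
X(p)=\Pi_pAp+X_0(p),\qquad\|X_0\|\le\ell,\quad\|\nabla X_0\|\le\ell,
\end{equation}
where $A\in\R^{(n+1)\times(n+1)}$ has independent standard Gaussian entries and $X_0$ is a deterministic $C^3$ field. Put $w=\exp(|\dv X_0|/\sqrt n)$. The next proof uses the map from Milnor's proof of the hairy ball theorem \cite{Mi}.

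\begin{lemma}\label{le:w}
$\int w^2\,d\vol\le2e^{27\ell^2}$.
\end{lemma}
\begin{proof}
If $n\le64\ell^2$, then $w^2\le e^{2\sqrt n\ell}\le e^{16\ell^2}$. Otherwise let $t=\pm2/\sqrt n$. The map $p\mapsto(p+tX_0)/\|p+tX_0\|$ has degree one, so its signed Jacobian has mean one. This Jacobian is
\[
\frac{\det(I+tZ)}{(1+t^2\|X_0\|^2)^{(n+1)/2}},\qquad Z=\begin{pmatrix}0&-X_0^T\\X_0&\nabla X_0\end{pmatrix}.
\]
As $\|tZ\|\le2|t|\ell\le1/2$, we have $\log\det(I+tZ)\ge t\operatorname{tr}Z-(n+1)\|tZ\|^2$. Thus the Jacobian is at least $\exp(t\dv X_0-\frac92(n+1)t^2\ell^2)\ge\exp(t\dv X_0-27\ell^2)$. Add the resulting bounds for the two signs of $t$.
\end{proof}

\begin{lemma}\label{le:mean}
For the field \eqref{eq:model}, every $p\in\Sn$ and $0<\epsilon\le1$,
\begin{align}
(2\pi)^{-n/2}|\Sn|\ \E\big[(\det H_0(p))^{1/2}\big]&\le Cn^{3/2}e^{\ell^2/2}w(p),\label{eq:m1}\\
\E\big[\rho(p)\mathbf 1_K(p)\big]&\le Cn^2\epsilon^{-3/2}e^{\ell^2/2}w(p).\label{eq:m2}
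\end{align}
\end{lemma}
\begin{proof}
Let $P(u)=\sum_{k=0}^nu^k/k!$ and $\Psi(a)=P(a^2)^{1/2}$. Since $P'\le P$ and $uP'\le nP$, for $a>0$ and $b\ge0$ we have
\begin{equation}\label{eq:Psi}
\Psi\big(\sqrt{a^2+b}\big)\le e^{b/2}\Psi(a),\qquad(\log\Psi)'(a)\le\min\{a,n/a\}\le\sqrt n .
\end{equation}
The vector $\Pi_pAp$, the operator $A'=\Pi_pA|_{T_p\Sn}$ and the number $p^TAp$ are independent and standard Gaussian. Put $\kappa=\dv X_0(p)/n$ and $\zeta=p^TAp-\kappa$. Then $B_\lambda=A'+D$, where
\[
D=(\nabla X_0-\kappa I)+(\lambda-\zeta)I,\qquad\|D\|_F^2/n\le\ell^2+(\lambda-\zeta)^2 .
\]

Let $m_k(D)$ be the sum of the squares of the minors of order $k$ of $D$. By the Cauchy--Binet formula, $\det H_\lambda=\sum_in^{-i}m_{n-i}(A'+D)$. Expand each minor of $A'+D$ into products of minors of $A'$ and of $D$. Distinct minors of $A'$ are orthogonal in $L^2$, and one of order $j$ has second moment $j!$. Hence
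\[
\E_{A'}\det H_\lambda=\sum_{k=0}^nm_k(D)\sum_{i=0}^{n-k}n^{-i}\binom{n-k}{i}^2(n-k-i)!\le e\sum_{k=0}^n(n-k)!\,m_k(D).
\]
Maclaurin's inequality gives $m_k(D)\le\binom nk(\|D\|_F^2/n)^k$. By \eqref{eq:Psi},
\begin{equation}\label{eq:EH}
\E_{A'}\det H_\lambda\le e^{1+\ell^2}\,n!\,\Psi(|\lambda-\zeta|)^2 .
\end{equation}

For a standard Gaussian $g\in\R^2$, Stirling's formula gives $\E\|g\|^k=2^{k/2}\Gamma(1+k/2)\le C(k+1)^{1/4}\sqrt{k!}$. So $\E\Psi(\|g\|)\le\sum_{k\le n}\E\|g\|^k/\sqrt{k!}\le Cn^{5/4}$. By \eqref{eq:Psi}, shifting $g$ by a vector of length $|\kappa|$ costs at most a factor $e^{\sqrt n|\kappa|}=w(p)$. Since $\Psi$ is increasing, it follows that
\begin{equation}\label{eq:EPsi}
\E\Psi(|\zeta|)\le\int_0^\infty e^{-a^2/2}\,\E\Psi\big(\sqrt{a^2+\zeta^2}\big)\,da\le Cn^{5/4}w(p).
\end{equation}
Stirling's formula also gives $(2\pi)^{-n/2}|\Sn|\sqrt{n!}\le Cn^{1/4}$. Now \eqref{eq:m1} follows from \eqref{eq:EH}, Jensen's inequality and \eqref{eq:EPsi}.

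For \eqref{eq:m2}, condition on $\zeta$ and on $a=\|X(p)\|\ge\epsilon$. Let $f(a)=a^{-n}\Psi(\sqrt{a^2+\zeta^2})$, which is nonincreasing in $a$. By the Cauchy--Schwarz inequality, $|\lambda-\zeta|\le(r_\lambda/a)\sqrt{a^2+\zeta^2}$. As $r_\lambda\ge a$, we get $\Psi(|\lambda-\zeta|)\le r_\lambda^nf(a)$. Since $\int r_\lambda^{-2}d\lambda=\pi/a\le\pi/\epsilon$, inequality \eqref{eq:EH} implies
\[
\E_{A'}\rho\le1+Ce^{\ell^2/2}\epsilon^{-1/2}\sqrt{n!}\,f(a).
\]
The norm of the shifted Gaussian vector $X(p)$ stochastically dominates that of a centered one. The latter has density $b_na^{n-1}e^{-a^2/2}$, where $b_n=2^{1-n/2}/\Gamma(n/2)$ satisfies $b_n\sqrt{n!}\le Cn^{3/4}$. We apply this comparison to the nonincreasing function $f(\max\{a,\epsilon\})$. By \eqref{eq:Psi},
\[
a^{n-1}f(\max\{a,\epsilon\})\le\epsilon^{-1}e^{1/2}\,\Psi\big(\sqrt{a^2+\zeta^2}\big),
\]
and \eqref{eq:EPsi} completes the proof.
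\end{proof}

Next, we show by a regularized Kac--Rice count that points of small residual are unlikely to be ill conditioned, or to lie well inside a given small set. We write $\sigma_{\min}$ for the least singular value.

\begin{lemma}\label{le:cond}
Let $\Lambda\ge1$, $0<s\le1/n$ and $\epsilon=s^2/(\Lambda n^3)$, and let $\Sigma\subset\Sn$ be a Borel set. For the field \eqref{eq:model}, consider the event that \eqref{eq:C3} holds and some point $p$ with $\|X(p)\|<\epsilon$ satisfies $\sigma_{\min}(\nabla X(p))\le s$ or $B_s(p)\subset\Sigma$. Its probability is at most $Cn^2e^{14\ell^2}(s+\vol(\Sigma)^{1/2})$.
\end{lemma}
\begin{proof}
Put $\eta=n\epsilon$, $L=(\nabla X^T\nabla X+s^2I)^{1/2}$, and
\[
\mathcal I=\int_{\Sn}\eta^{-n}\gamma\big(X(q)/\eta\big)\det L(q)\,\big(\mathbf 1_{\{\sigma_{\min}(\nabla X(q))\le2s\}}+\mathbf 1_\Sigma(q)\big)\,dq .
\]
Suppose that the event occurs at $p$. For $y\in T_p\Sn$ with $\|y\|^2\le2n$, let $u=\eta L(p)^{-1}y$ and $q=\exp_pu$. Then $\|u\|\le\sqrt{2n}\,\eta/s\le s/(\Lambda n)$, and Taylor's formula gives
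\[
\|X(q)\|\le\epsilon+\eta\|y\|+\tfrac12\Lambda\|u\|^2\le\eta(\|y\|+2/n).
\]
Hence $\gamma(X(q)/\eta)\ge c\gamma(y)$. The singular values of $\nabla X(q)$ differ from those of $\nabla X(p)$ by at most $s/n$. The function $t\mapsto\log\sqrt{t^2+s^2}$ is $1/(2s)$-Lipschitz, so $\det L(q)\ge e^{-1/2}\det L(p)$. One of the two indicators equals one at $q$, and the Jacobian $(\sin\|u\|/\|u\|)^{n-1}$ of $\exp_p$ is at least $1/2$. Changing variables from $q$ to $y$ gives $\mathcal I\ge c\int_{\|y\|^2\le2n}\gamma(y)\,dy\ge c/2$.

On the other hand, for fixed $q$ the vector $X(q)$ is independent of $\nabla X(q)$, and its density is at most $(2\pi)^{-n/2}$. So $\E[\eta^{-n}\gamma(X(q)/\eta)]\le(2\pi)^{-n/2}$. We always have $\det L\le(\det H_0)^{1/2}$, and $\det L\le\sqrt{5n}\,s\,(\det H_0)^{1/2}$ when $\sigma_{\min}\le2s$. By \eqref{eq:m1},
\[
\E\mathcal I\le Cn^{3/2}e^{\ell^2/2}\int(\sqrt n\,s+\mathbf 1_\Sigma)\,w\,d\vol .
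\]
Conclude by the Cauchy--Schwarz inequality, Lemma~\ref{le:w} and Markov's inequality.
\end{proof}

\begin{theorem}\label{th:poly}
Let $X$ be given by \eqref{eq:model}, with $\|\nabla^2X_0\|,\|\nabla^3X_0\|\le\Lambda_0$ and $\Lambda_0\ge1$. Let $p_0$ be uniformly distributed on $\Sn$ and independent of $A$, and let $0<\delta<1$. There are $\epsilon$, $h$ and an integer
\[
k_0\le(n\Lambda_0/\delta)^Ce^{C\ell^2},
\]
depending only on $n,\ell,\Lambda_0,\delta$, with the following property. With probability at least $1-\delta$, the normalized method converges to a regular singularity $p_*$ of $X$, and
\[
d(p_{k_0+j},p_*)\le4^{-2^j},\qquad j=0,1,\dots.
\]
Here a sequence that stops is regarded as constant from then on.
\end{theorem}
\begin{proof}
The field $\Pi_pAp$ and its first three covariant derivatives have norm at most $C\|A\|$, and $\E\|A\|_F^2=(n+1)^2$. So for $\Lambda=\ell+\Lambda_0+Cn/\sqrt\delta$, condition \eqref{eq:C3} fails with probability at most $\delta/4$.

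Choose $s\le1/n$ so that the bound in Lemma~\ref{le:cond}, with $\Sigma=\emptyset$, is at most $\delta/4$. Put $\epsilon=s^2/(\Lambda n^3)$ and $k_0=\lceil h^{-2}\rceil$, with $h\le\Theta^{-C}$. By Lemmas~\ref{le:det}, \ref{le:w} and~\ref{le:mean}, the probability that \eqref{eq:C3} holds and $p_0\in E_{k_0}$ is at most
\[
C(1+\Theta^C)\,h\,n^2\epsilon^{-3/2}e^{14\ell^2}.
\]
Choose $h$ so that this is at most $\delta/4$. These choices can be made with $\Lambda$, $1/s$, $1/\epsilon$ and $1/h$ all bounded by $(n\Lambda_0/\delta)^Ce^{C\ell^2}$.

Outside the three exceptional events there is a first index $k_1\le k_0$ with $\|X(p_{k_1})\|<\epsilon\le s^2/(8\Lambda)$, and $\sigma_{\min}(\nabla X(p_{k_1}))>s$. Then $\sigma_{\min}(\nabla X)\ge s/2$ on the ball of radius $s/(2\Lambda)$ about $p_{k_1}$. Let $a_j=\|X(p_{k_1+j})\|$. While the iterates stay in this ball, the Newton step has length at most $2a_j/s$, and Taylor's formula gives $a_{j+1}\le2\Lambda a_j^2/s^2$. By induction,
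\[
a_{j+1}\le a_j/4,\qquad 2\Lambda a_j/s^2\le4^{-2^j},
\]
and the total length of the steps is at most $8a_0/(3s)\le s/(3\Lambda)$. Thus all later steps are Newton steps inside the ball. They converge to a regular singularity $p_*$, with $d(p_{k_1+j},p_*)\le8a_j/(3s)\le4^{-2^j}$.
\end{proof}

Finally, we turn to the \emph{absolute value vector field} of \cite{OO},
\[
X(p)=(I-pp^T)(Ap-|p|-b),
\]
where $|p|$ is taken componentwise. Let $\theta_\tau$ be the convolution of $|t|$ with a standard even mollifier supported in $[-\tau,\tau]$. Let $X_\tau$ be the field obtained by replacing each $|p_i|$ by $\theta_\tau(p_i)$. It coincides with $X$ wherever $\min_i|p_i|\ge\tau$.

\begin{corollary}\label{co:avvf}
Let $A$ have independent $N(0,\sigma^2)$ entries, fix $b\in\R^{n+1}$, and put $\ell=(3+\|b\|)/\sigma$. For $0<\delta<1$ there are $\tau,\epsilon,h$ and $k_0\le(n/\delta)^Ce^{C\ell^2}$, depending only on $n,\ell,\delta$, with the following property. Apply the normalized method to $X_\tau/\sigma$ from an independent uniformly distributed point. With probability at least $1-\delta$, it converges to an exact regular singularity $p_*$ of the nonsmooth field $X$, and $d(p_{k_0+j},p_*)\le4^{-2^j}$ for all $j\ge0$. In particular, for fixed $\delta$, the bound on $k_0$ is polynomial in $n$ whenever $\ell^2=O(\log n)$.
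\end{corollary}
\begin{proof}
We have $0\le\theta_\tau(t)\le|t|+\tau$, $|\theta_\tau'|\le1$, and $|\theta_\tau^{(j)}|\le C\tau^{1-j}$ for $j=2,3$. For $\tau\le(n+1)^{-1/2}$, the field $X_\tau/\sigma$ therefore has the form \eqref{eq:model} with the stated $\ell$, and we may take $\Lambda_0=1+C\ell\tau^{-2}$.

Let $\Sigma=\{q:\min_i|q_i|\le4\tau\}$. Each coordinate on $\Sn$ has density at most $C\sqrt n$, so $\vol(\Sigma)\le Cn^{3/2}\tau$. The bound in Lemma~\ref{le:cond} does not depend on $\Lambda$. We can thus first fix $\tau$, with $1/\tau\le(n/\delta)^Ce^{C\ell^2}$, so that $\Sigma$ contributes at most $\delta/4$ to that bound.

Now repeat the proof of Theorem~\ref{th:poly} with this $\Sigma$ and with $s\le\tau$. With probability at least $1-\delta$, its conclusion holds and in addition $B_s(p_{k_1})\not\subset\Sigma$. Since $d(p_{k_1},p_*)<s$, every coordinate of $p_*$ has modulus greater than $2\tau$. Hence $X_\tau=X$ near $p_*$.
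\end{proof}

\section{Conclusions}\label{sec:con}

We replaced the decrease of a merit function by the expansion of volume. On a compact connected manifold, this gives a Newton method that finds singularities from almost every starting point exactly when the topology guarantees that they exist. The local rate of the semismooth Newton method is retained, and for a Gaussian family on even-dimensional spheres the number of iterations is polynomial in the dimension.

The exponents in Section~\ref{sec:sph} are not optimized, and we make no claim about practical performance. The instances tested in \cite{OO} lie on odd-dimensional spheres and have planted solutions, so they are not covered. For nonsmooth fields, we do not know whether the exceptional set in Theorem~\ref{th:rate} is null for a fixed small $h$, which would make restarts unnecessary.

\end{document}
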